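# How many Neurons are too many? A sharp Width Threshold for Shallow Networks with Signal in the Null Space of the NTK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study early stopped gradient descent (GD) for two-layer sigmoidal networks whose hidden weights start on the unit sphere and whose biases start at zero. For inputs in a ball, the neural tangent kernel (NTK) then has an infinite-dimensional null space. A kernel method treats signal in this null space as noise. We show that the network does so only above a critical width $M_*=(2\alpha\Lambda T/\log n)^2$. Here $n$ is the sample size, $T$ the stopping time, $\alpha$ the step size and $\Lambda$ an explicit seminorm of the regression function. Above $M_*$, the squared distance to the best NTK predictor is $n^{-1+\sqrt{M_*/M}+o(1)}$. Below $M_*$, plain GD outperforms every function in the NTK space by a fixed margin, even at widths where each neuron and the tangent kernel move by $o(1)$.

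**Keywords:** Neural Tangent Kernel • Misspecification • Gradient Descent • Phase Transition

## 1 Introduction

Much of the generalization theory for wide networks rests on a comparison with kernel methods. As the width grows, GD on the network approaches GD in the reproducing kernel Hilbert space (RKHS) of the NTK [JGH18, COB19]. Optimal rates were obtained in this way for averaged stochastic gradient descent in [NS21]. Nguyen and Mücke [NM23] treat early stopped GD under a source condition of order $r\ge1/2$, with about $T^{2r}$ neurons and with weights that stay within distance $O(\log T)$ of their initial values. Recent work covers deep networks [ZWW+26] and data-driven stopping [NM26].

These guarantees rest on source conditions, and they bound the width only from below. For kernel methods it is standard to impose the source condition on the *projection* of the regression function onto the closure of the RKHS [CDV07]. The remaining part lies in the null space of the kernel operator and acts as noise. We ask whether this part is equally harmless for the network. The question arises naturally in the model of [NM23]. For inputs filling a ball, even a single teacher neuron typically has a component in the null space (Proposition 3.5).

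Several lines of research are related. Holzmüller and Steinwart [HS22] prove that zero initial biases can make GD inconsistent for ReLU networks on data lying on a line. Separations between networks and their tangent kernels appear in [GMMM19, MKAS21]. The quadratic Taylor term is exploited in [BL20] by randomizing the network, and in [NBL22] by regularized and perturbed GD. Negative curvature of order $M^{-1/2}$ is used for upper bounds in [RK21]. The closest mechanism is that of Wang and Yang [WY27]. In their mean-field examples, a fluctuation whose linear effect cancels grows until a finite network fits a fixed training set earlier than its infinite-width limit. They use specially designed initial laws and study the training error.

**Our contribution.** We keep the architecture, initialization and algorithm of [NM23].

- We locate a critical width $M_*\asymp T^2/\log^2n$, including its leading constant.
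- Above $M_*$, we determine the exact exponent of convergence to the projection as a function of $M/M_*$.
- Below $M_*$, we prove that the risk is smaller, by a constant, than that of every function in the closure of the RKHS. Thus adding neurons increases the risk.
- We show that this gain occurs while all neurons stay close to their initial positions.

To our knowledge, this is the first threshold with an exact constant for the test risk of unmodified GD leaving the NTK regime.

| Reference | Setting | Method | Conclusion |
|---|---|---|---|
| [NM23] | no signal in the null space | GD | kernel rate for $M\gtrsim T^{2r}$, up to logarithms |
| [BL20], [NBL22] | polynomial targets | modified training | gain from the quadratic term |
| [WY27] | fixed data, designed initial law | GD, gradient flow | earlier fit of the training data |
| This work | signal in the null space | GD | sharp threshold $M_*$, exact exponent above it |

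*Table 1: Comparison with the closest results.*

**Organization.** Section 2 introduces the model. Section 3 states the results and outlines the argument. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ and operator norms, and $\|e\|_n^2=\frac1n\sum_i e_i^2$. Inside $\|\cdot\|_n$, functions are evaluated at the sample. "With high probability" (whp) means with probability tending to one as $n\to\infty$, over the sample and the initialization. Constants $C,c$ may depend on all fixed parameters, but not on $n$, $M$, $t$ or the random draws. We write $a\lessapprox b$ if $a\le(\log n)^Cb$. Throughout, $n$ is sufficiently large.

## 2 Setup

### 2.1 Two-Layer Neural Networks

Let $d\ge2$. Let $\mathbb B$ and $\mathbb S$ be the unit ball and unit sphere of $\mathbb R^d$, and let $\mu$ be the uniform distribution on $\mathbb S$. We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ from a distribution $\rho$ on $\mathbb B\times\mathbb R$, with marginal $\rho_X$ and regression function $g_\rho$. The risk and the empirical risk are
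$$\mathcal E(g)=\tfrac12\mathbb E(g(X)-Y)^2,\qquad \widehat{\mathcal E}(g)=\tfrac12\|g-y\|_n^2 .$$
For even $M$ and $\gamma\in[0,1]$, the network and its training are given by
$$g_\theta(x)=\frac1{\sqrt M}\sum_{m=1}^Ma_m\sigma(b_m\cdot x+\gamma c_m),\qquad \theta_{t+1}=\theta_t-\alpha\nabla_\theta\widehat{\mathcal E}(g_{\theta_t}).$$

**Initialization.** Fix $\tau>0$. For $m\le M/2$, draw $b_m=b_{m+M/2}$ independently from $\mu$ and set $a_m=\tau=-a_{m+M/2}$. All biases are zero. Hence $g_{\theta_0}=0$.

### 2.2 The Neural Tangent Kernel and its Null Space

For $\omega=(a,b,c)$ put $\phi(\omega,x)=a\sigma(b\cdot x+\gamma c)$. For $b\in\mathbb S$ let
$$\omega_b=(\tau,b,0),\qquad\Phi(b,x)=\nabla_\omega\phi(\omega_b,x),\qquad\kappa=\sup_{b,x}|\Phi(b,x)|.$$
The NTK is $K_\infty(x,x')=\int\Phi(b,x)\cdot\Phi(b,x')\,d\mu(b)$, with RKHS $\mathcal H_\infty$. A *field* is an element of $L^2(\mu;\mathbb R^{d+2})$. The integral operator of $K_\infty$ on $L^2(\rho_X)$ is $\mathcal L_\infty=ZZ^*$, where
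$$Zq=\int\Phi(b,\cdot)\cdot q(b)\,d\mu(b),\qquad Z^*e=\int e(x)\Phi(\cdot,x)\,d\rho_X(x).$$

Let $f$ be the orthogonal projection of $g_\rho$ onto the $L^2$-closure of $\mathcal H_\infty$, and let $g^\perp=g_\rho-f$. No function in this closure is closer to $g_\rho$ than $\|g^\perp\|$. This includes the networks of any width linearized at initialization.

Since $Z^*g^\perp=0$, every $\omega_b$ is a critical point of $\omega\mapsto\langle g^\perp,\phi(\omega,\cdot)\rangle$. The Hessian there is
$$H(b)=\tau\int g^\perp(x)\,\sigma''(b\cdot x)\,\tilde x\tilde x^\top d\rho_X(x),\qquad\tilde x=(0,x,\gamma).$$
We define
$$\Lambda=\max_{b\in\mathbb S}\|H(b)\|.$$

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Activation Function).** The activation is bounded on $\mathbb R$ and
$$\sigma(z)=\sigma(0)+\int\frac{z}{z^2+p^2}\,d\mathfrak m(p),$$
where $\mathfrak m\ne0$ is a positive measure with $p_0:=\min\operatorname{supp}\mathfrak m>0$ and $\int p^{-2}d\mathfrak m<\infty$.

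This covers $\tanh$ and the logistic function, by their partial fraction expansions. It also covers $\arctan$, with Lebesgue measure on $[1,\infty)$. Any such $\sigma$ is holomorphic for $|\operatorname{Im}z|<p_0$, and each of its derivatives is bounded on $\mathbb R$.

**Assumption 3.2 (Data Distribution).** The marginal $\rho_X$ has a density on $\mathbb B$ that is bounded above and away from zero. Moreover $|Y|\le C_Y$, and $Y$ has a conditional density satisfying
$$\int\big(\sqrt{p(y+u|x)}-\sqrt{p(y|x)}\big)^2dy\le C_Iu^2\qquad\text{for all }x,u.$$

The last condition holds for bounded additive noise with finite Fisher information.

**Assumption 3.3 (Source Condition for the Projection).** We have $f=\mathcal L_\infty^rh$ for some $h\in L^2(\rho_X)$ and $r\in(1/2,1)$.

**Assumption 3.4 (Curvature).** $\Lambda>0$.

**Analysis of the null space.** The last assumption is generic.

**Proposition 3.5.** Under Assumptions 3.1 and 3.2, the null space of $\mathcal L_\infty$ is infinite-dimensional, and $g_\rho\mapsto\Lambda$ is a nonzero continuous seminorm on $L^2(\rho_X)$. If $\rho_X$ is uniform, then $g_\rho(x)=\sigma(\lambda x^{(1)})$, where $x^{(1)}$ is the first coordinate, satisfies Assumptions 3.3 and 3.4 for all but finitely many $\lambda\in(0,1)$.

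**The critical width.** From now on, Assumptions 3.1–3.4 are in force. Fix $\alpha\in(0,\kappa^{-2})$ and $\beta\in[\frac1{2r},1)$. Let $T=\lceil n^\beta\rceil$, and let $M=M_n$ be any sequence of even widths with $M/T\to\infty$.

The effective dimension is polylogarithmic in our setting. The choice $\beta=1/(2r)$ is accordingly the stopping rule of [NM23] with capacity exponent tending to zero. Define
$$M_*=\Big(\frac{2\alpha\Lambda T}{\log n}\Big)^2 .$$

**Theorem 3.6 (Wide Networks).** Let $\varepsilon>0$ and $M\ge(1+\varepsilon)M_*$. Then
$$\frac{\log\|g_{\theta_T}-f\|^2}{\log n}+1-\sqrt{\frac{M_*}M}\longrightarrow0\qquad\text{in probability.}$$
In particular, $\|g_{\theta_T}-g_\rho\|^2\to\|g^\perp\|^2$ in probability.

For example, at $M=4M_*$ the squared distance to $f$ is $n^{-1/2+o(1)}$. In this regime, the exponent $-1$ is recovered exactly when $M/M_*\to\infty$.

**Theorem 3.7 (Narrower Networks).** There is $c_1>0$, depending only on $\sigma,\tau,\beta$, with the following property. If $\varepsilon\in(0,1)$ and $M\le(1-\varepsilon)M_*$, then whp
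$$\|g_{\theta_T}-g_\rho\|^2\le\inf_{g\in\mathcal H_\infty}\|g-g_\rho\|^2-c_1\Lambda^2 .$$

The width $T^{2r}$ of [NM23], with any polylogarithmic factor, falls under Theorem 3.7. Their convergence statement therefore does not survive replacing $g_\rho$ by its projection: at that width the network does strictly better than the projection. We do not claim that the excess risk tends to zero below $M_*$, and we leave the window $M/M_*\to1$ open.

**No neuron runs away.** The gain requires no macroscopic change of any feature.

**Theorem 3.8 (Bound for the Weights).** Let $M\ge M_*/4$. Whp, every neuron $(a_m,b_m,c_m)$ stays within distance $(\log n)^{d+2}T^{-1/2}$ of its initial value up to time $T$. The tangent kernel at $\theta_t$ converges in probability to $K_\infty$, uniformly on $\mathbb B^2$ and in $t\le T$. If also $M\le(1-\varepsilon)M_*$, then whp $|\theta_T-\theta_0|^2\ge c_1\Lambda\sqrt M$.

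### 3.2 Outline of Proof

The two neurons of a pair feel the curvatures $\pm H(b)/\sqrt M$. We keep this term in the linearization. It permits growth by the factor $\exp(\alpha\Lambda t/\sqrt M)$ in $t$ steps.

Displacements that vary slowly with $b$ are damped by the kernel, while rapidly oscillating ones are not. We construct a displacement of frequency about $\log n$ that is essentially undamped and is still excited by the label noise, at strength $n^{-1/2+o(1)}$. It reaches order one at time
$$t_*=\frac{\sqrt M\log n}{2\alpha\Lambda}.$$
Since $T/t_*=\sqrt{M_*/M}$, this explains the threshold. The proof has four parts.

1. The displacement of a neuron is analytic in its initial position, which prevents concentration on a few neurons (Appendix C).
2. Above $M_*$, no perturbation is substantially larger than the label noise (Section B.3).
3. Two label vectors that differ appreciably along the constructed direction cannot both lead to a small error (Section B.4). This adapts the two-point argument of [JGN+17], with label noise in place of injected noise.
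4. Once the growth has started, it continues until the risk has dropped by order $\Lambda^2$ (Section B.5). Here we use a discrete form of logarithmic convexity, in the spirit of [AN67].

## References

- [AH12] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.
- [AN67] S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.
- [BL20] Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
- [CDV07] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- [GMMM19] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Limitations of lazy training of two-layers neural networks. arXiv:1906.08899.
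- [HS22] D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- [JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- [MKAS21] E. Malach, P. Kamath, E. Abbe, N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210.
- [NBL22] E. Nichani, Y. Bai, J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. NeurIPS, 2022.
- [NM23] M. Nguyen, N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
- [NM26] M. Nguyen, N. Mücke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.
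- [NS21] A. Nitanda, T. Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. ICLR, 2021.
- [RK21] D. Richards, I. Kuzborskij. Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
- [SST10] N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- [Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.
- [WY27] Y. Wang, J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
- [ZWW+26] J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.

## A Preliminaries

Appendix B uses Appendices C and D, which do not depend on it.

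**Scales.** Put
$$\nu=M^{-1/2},\qquad N=\min\{T,\lfloor2t_*\rfloor\},\qquad E_t=e^{\alpha\nu\Lambda t},\qquad z_t=n^{-1/2}E_t,$$
$$\eta=(\log n)^{d+2}N^{-1/2},\qquad\delta_0=(1-\beta)/8,\qquad\iota=n^{-\delta_0}.$$
Then $z_t^2=n^{-1+t/t_*}$, $\nu N\le C\log n$ and $N\ge n^{1/4}$. Any quantity that is $\lessapprox N^{-1/2}+\sqrt{N/n}$ is $O(\iota)$.

**Operators.** We reverse the sign of $a_m$ for $m>M/2$. This is an orthogonal change of variables and does not affect GD. Now $g_\theta=\nu\sum_ms_m\phi(\omega_m,\cdot)$ with $s_m=\pm1$. Neuron $m$ starts at $\omega_{b_m}$, where $b_m$ henceforth denotes the initial weight. Write $g_t=g_{\theta_t}$ and $\Delta_t=\theta_t-\theta_0$, and let $\Delta^m$ be the $m$-th block of $\Delta=\theta-\theta_0$.

Let $\widehat Z_\theta$ be the Jacobian of $\theta\mapsto(g_\theta(x_i))_i$, with values in $(\mathbb R^n,\|\cdot\|_n)$. Set $\widehat Z=\widehat Z_{\theta_0}$ and
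$$D=\operatorname{diag}(s_mH(b_m)),\qquad A=\widehat Z^*\widehat Z-\nu D,\qquad U=I-\alpha A.$$
Since $\|\widehat Z\|\le\kappa$ and $\|D\|\le\Lambda$, we have $0\le U\le1+\alpha\nu\Lambda$.

A field $v$ defines a parameter vector $v^M=(\nu s_mv(b_m))_m$. The pairing of the neurons gives
$$\widehat ZDv^M=0,\qquad\langle v^M,Dv^M\rangle=\langle v^M,D^3v^M\rangle=0,\qquad D^2v^M=(H^2v)^M.\tag{A.1}$$
For $t\ge1$ we measure displacements and forces by
$$|v|_t=\|\widehat Zv\|_n+t^{-1/2}|v|,\qquad\mathcal K_t(F)=\inf\big\{\|e\|_n+\sqrt t\,|F'|:\ F=\widehat Z^*e+F'\big\}.$$

**The good event.** Lemma D.2 provides a bounded field $q$ with $f=Zq$. Put $\zeta_i=y_i-f(x_i)$. For a fixed small $\varepsilon'>0$, let $\Omega$ be the event on which $\max_i|y_i|\le C_Y$ and the following hold.

- **(G1)** Every spherical cap of radius $(\log n)^{-2}$ contains at least $M(\log n)^{-2d}$ of the $b_m$ with $m\le M/2$.
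- **(G2)** $|\widehat Z^*\zeta|+\sup_b\big\|\frac1n\sum_i\zeta_i\nabla^2\phi(\omega_b,x_i)-H(b)\big\|\lessapprox n^{-1/2}$.
- **(G3)** $\mathcal K_N(\widehat Z^*\zeta)\lessapprox n^{-1/2}$ and $\|\widehat Zq^M-f\|_n\lessapprox\nu$.
- **(G4)** $\mathcal K_t(q^M)+\mathcal K_t(D^2q^M)\le n^{\varepsilon'}t^{1-r}$ for $1\le t\le N$.

By Lemma D.4, $\Omega$ holds whp. All deterministic estimates below are made on $\Omega$. Appendix C shows that the empirical risk is nonincreasing up to time $T$, and that
$$|\Delta_t|\le C\sqrt t\quad(t\le T),\qquad\max_m|\Delta_t^m|\le\eta\quad(t\le N).\tag{A.2}$$

**The recursion.** Let $R=g_\theta-\widehat Z\Delta$ be the Taylor remainder on the sample, and let $W=(\widehat Z_\theta-\widehat Z)^*\zeta-\nu D\Delta$. Expanding $-\nabla\widehat{\mathcal E}=\widehat Z_\theta^*(y-g_\theta)$ gives
$$\Delta_{t+1}=U\Delta_t+\alpha\widehat Z^*y+\alpha\mathcal R_t,\qquad\mathcal R=-\widehat Z^*R+(\widehat Z_\theta-\widehat Z)^*(f-g_\theta)+W.\tag{A.3}$$
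Let $C_0=C_0(\sigma,\tau)$ bound $\|\nabla^2\phi\|$ for $|a-\tau|\le1$. On the convex set $\{\max_m|\Delta^m|\le\eta\}$ we have
$$\|\widehat Z_\theta-\widehat Z_{\theta'}\|\le C_0\nu|\theta-\theta'|,\qquad\|R\|_n\le C_0\nu|\Delta|^2,\qquad\|\partial_\Delta W\|\lessapprox\nu\eta.\tag{A.4}$$
The last bound holds because $\partial_\Delta W$ is block diagonal with blocks $\nu s_m\big[\frac1n\sum_i\zeta_i\nabla^2\phi(\omega_m,x_i)-H(b_m)\big]$, so (G2) applies. At $\Delta=0$, both $W$ and $\mathcal R$ vanish.

## B Error Bounds

### B.1 The Linear Recursion

**Lemma B.1.** If $v_{t+1}=Uv_t+\alpha F_t$, then for $1\le t\le N$,
$$|v_t|_t\lessapprox E_t\Big(\frac{\mathcal K_t(v_0)}t+\max_{j<t}\frac{\mathcal K_{j+1}(F_j)}{E_j}\Big).$$

*Proof.* We have $\|U^i\|\le E_i$. Since $\widehat Z^*\widehat Z\le A+\nu\Lambda$, for $i\le N$,
$$\|\widehat ZU^i\|^2\le\sup_{-\nu\Lambda\le\lambda\le1/\alpha}(\lambda+\nu\Lambda)(1-\alpha\lambda)^{2i}\lessapprox\frac{E_i^2}{i+1}.$$
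Splitting the power in two gives $\|\widehat ZU^i\widehat Z^*\|\lessapprox E_i/(i+1)$. Hence, for $i\le t$,
$$|U^i(\widehat Z^*e+F')|_t\lessapprox E_i\Big(\frac{\|e\|_n}{i+1}+\frac{|F'|}{\sqrt{i+1}}\Big).$$
Apply this to $v_t=U^tv_0+\alpha\sum_{j<t}U^{t-1-j}F_j$. Then use $\sum_{j<t}(t-j)^{-1}\le1+\log t$ and $\sum_{j<t}((t-j)(j+1))^{-1/2}\le\pi$. ∎

### B.2 Energy Estimates

Define
$$v_t=\Delta_t-q^M,\quad S_t=\nu|v_t|^2,\quad\xi_t=\|g_t-f\|_n,\quad G_t=\widehat{\mathcal E}(f)-\widehat{\mathcal E}(g_t),\quad\nabla_t=\nabla_\theta\widehat{\mathcal E}(g_t).$$
The gain $G_t$ is nondecreasing and $\xi_t\le C$. For $t\le N$, (A.2) gives $\nu|\Delta_t|^2=S_t+O(\iota)$. The gradients are bounded by Lemma C.1, so $S_{t+1}=S_t+O(\iota)$.

**Lemma B.2.** For $t\le N$,
$$2G_t+\xi_t^2\le\Lambda S_t+C\iota,\tag{B.1}$$
$$|\langle v_t,\nabla_t\rangle+2G_t|\le2C_0S_t\xi_t+C\iota,\tag{B.2}$$
$$S_t\le C\nu+\alpha\nu\sum_{j<t}(4G_j+4C_0S_j\xi_j+C\iota),\tag{B.3}$$
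$$\xi_t^2\le C\big((t+1)^{-1}+\max_{j\le t}S_j+\iota\big).\tag{B.4}$$

*Proof.* We drop the index $t$. We have
$$g-f=\widehat Zv+R+(\widehat Zq^M-f),\qquad G=\langle\zeta,g-f\rangle_n-\tfrac12\xi^2.$$
By (G2) and (A.2), $\langle\zeta,\widehat Zv\rangle_n=O(\iota)$. By (A.4), for $0\le u\le1$,
$$\langle(\widehat Z_{\theta_0+u\Delta}-\widehat Z)^*\zeta,\Delta\rangle=u\nu\langle\Delta,D\Delta\rangle+O(\iota).$$
Integrating over $u$ gives $\langle\zeta,R\rangle_n$. Together with (G3), this yields
$$2G+\xi^2=\nu\langle\Delta,D\Delta\rangle+O(\iota),$$
and (B.1) follows.

In the same way, $\langle\zeta,\widehat Z_\theta v\rangle_n=\nu\langle\Delta,D\Delta\rangle+O(\iota)$. Also $\|\widehat Z_\theta v-(g-f)\|_n\le2C_0S+C\iota$. Substituting both into $-\langle v,\nabla\rangle=\langle\zeta-(g-f),\widehat Z_\theta v\rangle_n$ proves (B.2).

For (B.3), sum the identity $|v_{j+1}|^2-|v_j|^2=-2\alpha\langle v_j,\nabla_j\rangle+\alpha^2|\nabla_j|^2$ and use $\sum_j|\nabla_j|^2\le C$ from Lemma C.1.

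Finally, $S_t\ge0$ and $G_j\le G_t$ turn (B.3) into $-G_t\le C(1/t+\max_{j<t}S_j+\iota)$ for $t\ge1$. With (B.1), this gives (B.4). ∎

For $\delta\in(0,\delta_0/8)$, we call a run *$\delta$-calm up to time $t$* if $\max_{j\le t}S_j\le n^{-\delta}$. In that case, for $j\le t$,
$$\xi_j\le C\big((j+1)^{-1/2}+n^{-\delta/2}\big),\qquad\sqrt N\,\nu|\Delta_j|\lessapprox n^{-\delta/2}.\tag{B.5}$$

### B.3 The Upper Bound

**Proposition B.3.** Let $M\ge(1+\varepsilon)M_*$. There is $\delta>0$ such that, for all small $\varepsilon'$, the run is $\delta$-calm up to time $T$ and $\xi_T\le n^{5\varepsilon'}z_T$.

*Proof.* Here $N=T$ and $z_T\le n^{-c}$ for some $c=c(\varepsilon)>0$. Moreover $\nu\lessapprox1/T$ and $T^{-r}\le n^{-1/2}$.

Set $w_t=\Delta_t-q^M-\alpha\nu tDq^M$. By (A.1) and (A.3), $w_0=-q^M$ and
$$w_{t+1}=Uw_t+\alpha\big(F_t+\mathcal R_t\big),\qquad F_t=\widehat Z^*(y-\widehat Zq^M)+\alpha\nu^2tD^2q^M .$$
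By (G3) and (G4), for $t<T$,
$$\mathcal K_{t+1}(F_t)\lessapprox n^{-1/2}+n^{\varepsilon'}\nu^2T^{2-r}\lessapprox n^{\varepsilon'-1/2}.$$
Distinguishing $t\le1/\nu$ from $t>1/\nu$ shows that $E_tt^{-r}\lessapprox t^{-r}+z_t$. Lemma B.1 and (G4) therefore give
$$|w_t|_t\lessapprox n^{\varepsilon'}(t^{-r}+z_t)+E_t\max_{j<t}\frac{\mathcal K_{j+1}(\mathcal R_j)}{E_j}.\tag{B.6}$$

We show by induction that $|w_t|_t\le n^{2\varepsilon'}(t^{-r}+z_t)$. If this holds at time $j\ge1$, then (A.1), (A.4) and (G3) give
$$|\Delta_j|\lessapprox n^{2\varepsilon'}(1+\sqrt j\,z_j),\qquad\xi_j\lessapprox n^{4\varepsilon'}(j^{-r}+z_j).\tag{B.7}$$
Using (A.4) again,
$$\mathcal K_{j+1}(\mathcal R_j)\lessapprox\nu|\Delta_j|^2+\sqrt j\,\nu|\Delta_j|(\xi_j+\eta)\lessapprox n^{6\varepsilon'}(T^{-1}+z_j^2).$$
For small $\varepsilon'$ this gives $\mathcal K_{j+1}(\mathcal R_j)\le z_j$, because $\beta>1/2$ and $n^{-1/2}\le z_j\le n^{-c}$. Since $\mathcal R_0=0$, (B.6) both starts and closes the induction. The two claims now follow from (B.7). ∎

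### B.4 The Noise excites the Instability

Let $t_0=\min\{T,\lceil t_*\rceil\}$.

**Proposition B.4.** For all $\delta\in(0,\delta_0/8)$ and $\varepsilon_1>0$,
$$\mathbb P\big(\text{the run is $\delta$-calm up to time $t_0$ and }\xi_{t_0}\le n^{-\varepsilon_1}z_{t_0}\big)\to0 .$$

*Proof.* The event grows as $\varepsilon_1$ decreases, so we may assume $\varepsilon_1<\delta$.

**Step I: A direction with nearly maximal response.** Put $Q=\alpha\sum_{j<t_0}U^j\ge0$. We claim that whp there is $\hat e\in\mathbb R^n$, not depending on the labels, with
$$\|\hat e\|_n=1,\qquad\|\widehat ZQ\widehat Z^*\hat e\|_n\ge n^{-\varepsilon_1/2}E_{t_0}.\tag{B.8}$$

Take $\varphi=Z^*e$ from Lemma D.3, with $t=t_0$ and a small parameter $\varepsilon_2\le\varepsilon_1/8$. Variance computations give
$$\mathbb E\|\widehat Z\varphi^M\|_n^2\le\frac1{t_0}+\frac{2\kappa^2}M,\qquad\mathbb E|\widehat Z^*e-\varphi^M|^2\le\frac{\kappa^2\|e\|^2}n\to0 .$$
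By the inequalities of Markov and Chebyshev, whp
$$|\varphi^M|=1+o(1),\qquad|D\varphi^M|^2\ge\Lambda^2-2\varepsilon_2,\qquad\|\widehat Z\varphi^M\|_n^2\le\frac{\varepsilon_2\log n}{t_0},$$
$$\|e\|_n^2\le t_0n^{2\varepsilon_2},\qquad|\widehat Z^*e-\varphi^M|=o(1).$$
Let $w=\varphi^M+D\varphi^M/\Lambda$. By (A.1), $\langle w,\varphi^M\rangle=|\varphi^M|^2$ and $|w|^2\le2|\varphi^M|^2$. Moreover,
$$\langle w,(A+\nu\Lambda)w\rangle=\|\widehat Z\varphi^M\|_n^2+\frac\nu\Lambda\big(\Lambda^2|\varphi^M|^2-|D\varphi^M|^2\big)\le\frac{C\varepsilon_2\log n}{t_0},$$
with $C$ independent of $\varepsilon_2$.

Let $\Pi$ be the spectral projection of $A+\nu\Lambda\ge0$ for the interval $[0,\varepsilon_1\log n/(8\alpha t_0)]$. For small $\varepsilon_2$, the last display gives $|(I-\Pi)w|\le1/10$. Thus
$$|\varphi^M|^2\le|\Pi\varphi^M|\,|w|+|\varphi^M|/10,$$
which implies $|\Pi\widehat Z^*e|\ge1/2$.

On the range of $\Pi$ we have $U^j\ge\frac12n^{-\varepsilon_1/8}E_j$ for $j\le t_0$. For the last $\lfloor t_0/\log n\rfloor$ indices $j<t_0$, we have $E_j\ge cE_{t_0}$. Consequently
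$$\langle\widehat Z^*e,Q\widehat Z^*e\rangle\ge c\,t_0\,n^{-\varepsilon_1/8}E_{t_0}/\log n.$$
This proves (B.8) for $\hat e=e/\|e\|_n$.

**Step II: Comparing two label vectors.** Fix inputs and an initialization for which (B.8) holds. Let $\mathcal A$ be the set of label vectors for which both $\Omega$ and the event of the proposition occur. Suppose that $y$ and $y'=y+u\hat e$ lie in $\mathcal A$. Mark the second run by primes and put $\Gamma_t=\Delta_t'-\Delta_t$. Then
$$\Gamma_{t+1}=U\Gamma_t+\alpha u\widehat Z^*\hat e+\alpha(\mathcal R_t'-\mathcal R_t).$$
Evaluating $W$ with the labels $y$, we can write
$$\begin{aligned}\mathcal R'-\mathcal R={}&-\widehat Z^*(R'-R)+(\widehat Z_{\theta'}-\widehat Z_\theta)^*(f-g')+(\widehat Z_\theta-\widehat Z)^*(g-g')\\&+\big(W(\Delta')-W(\Delta)\big)+u(\widehat Z_{\theta'}-\widehat Z)^*\hat e.\end{aligned}$$

Let $1\le t\le t_0$. By (A.4) and (B.5), $\|R'-R\|_n\lessapprox n^{-\delta/2}|\Gamma_t|_t$, and hence $\|g'-g\|_n\le2|\Gamma_t|_t$. After multiplication by $\sqrt{t+1}$, the other four terms have norms bounded, up to logarithms, by
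$$\nu t\,\xi_t'\,|\Gamma_t|_t,\qquad n^{-\delta/2}|\Gamma_t|_t,\qquad\nu t\eta\,|\Gamma_t|_t,\qquad n^{-\delta/2}|u|.$$
Using (B.5) for $\xi'_t$, we obtain
$$\mathcal K_{t+1}(\mathcal R_t'-\mathcal R_t)\lessapprox n^{-\delta/2}\big(|\Gamma_t|_t+|u|\big).$$

Apply Lemma B.1 to $\Gamma_t$ and absorb the small term on the left. This gives $\max_{1\le t\le t_0}|\Gamma_t|_t/E_t\lessapprox|u|$. Applying the lemma again, with the forcing $\mathcal R'_t-\mathcal R_t$ alone, gives
$$|\Gamma_{t_0}-uQ\widehat Z^*\hat e|_{t_0}\lessapprox n^{-\delta/2}|u|E_{t_0}.$$
By (B.8) and $\varepsilon_1<\delta$,
$$\tfrac12|u|\,n^{-\varepsilon_1/2}E_{t_0}\le\|g'_{t_0}-g_{t_0}\|_n\le\xi_{t_0}+\xi_{t_0}'\le2n^{-\varepsilon_1-1/2}E_{t_0}.$$
Therefore $|y'-y|=\sqrt n\,|u|\le4n^{-\varepsilon_1/2}$.

**Step III: Thin sets have small probability.** By Step II, the translates of $\mathcal A$ along $\hat e$ by Euclidean distances $5jn^{-\varepsilon_1/2}$, $1\le j\le J$, are disjoint. The Hellinger distance dominates total variation, and its square is subadditive over products. By Assumption 3.2, translating the conditional law of $y$ by a vector $v$ therefore changes probabilities by at most $\sqrt{C_I}\,|v|$. Hence $\mathcal A$ has conditional probability at most $1/J+CJn^{-\varepsilon_1/2}$. Take $J=\lceil n^{\varepsilon_1/4}\rceil$. ∎

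### B.5 From Instability to a Fixed Gain

Put $\vartheta=\delta_0\Lambda/8$, $C_1=C_0(32/\delta_0)^{3/2}$ and $c_1=(8C_1)^{-2}$.

**Proposition B.5.** If $M\le(1-\varepsilon)M_*$, then whp $G_N>c_1\Lambda^2$.

*Proof.* Here $t_0=\lceil t_*\rceil$, $z_{t_0}\ge1$ and $N-t_0\ge\varepsilon t_*/3$. Let $\delta=\varepsilon\delta_0/400$. By (B.5), a run that is $\delta$-calm up to $t_0$ has $\xi_{t_0}\le n^{-\delta/4}z_{t_0}$. By Proposition B.4, there is whp a first time $t_1\le t_0$ with $S_{t_1}>n^{-\delta}$. On this event, suppose for contradiction that $G_N\le c_1\Lambda^2$.

**Step I: There is $t_2<t_1$ with $G_{t_2}\ge\vartheta S_{t_2}+\sqrt\iota$.** Otherwise (B.3) gives, for $t\le t_1$,
$$S_t\le C\sqrt\iota\log n+4\alpha\nu\sum_{j<t}(\vartheta+C_0\xi_j)S_j .$$
By (B.5), $\nu\sum_{j<t_1}\xi_j=o(1)$. Gronwall's inequality then yields
$$S_{t_1}\lessapprox\sqrt\iota\,e^{4\alpha\nu\vartheta t_*}=n^{-\delta_0/4},$$
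which contradicts the choice of $t_1$.

**Step II: $S_t\le4G_t/\vartheta$ for $t_2<t\le N$.** We have $S_{t_2+1}\le S_{t_2}+C\iota\le G_{t_2}/\vartheta$, and $G_t\ge\sqrt\iota$ for $t\ge t_2$. At any time $j>t_2$ at which the claim holds, (B.1) gives $\xi_j^2\le\Lambda S_j$. By (B.2),
$$|\nabla_j|\,|v_j|\ge2G_j\big(1-C_1\sqrt{G_j}/\Lambda-C\sqrt\iota\big)\ge G_j.\tag{B.9}$$
Combining this with Lemma C.3, we get
$$\log\frac{S_{j+1}}{S_j}\le\frac{2\alpha|\nabla_j|^2}{|\nabla_j|\,|v_j|}\le\Big(1+\frac{2C_1\sqrt{G_j}}\Lambda+C\sqrt\iota\Big)\frac{G_j-G_{j-1}}{G_j}.$$
If the claim holds up to time $t$, we sum over $t_2<j\le t$ and compare with integrals:
$$\log\frac{S_{t+1}}{S_{t_2+1}}\le\log\frac{G_t}{G_{t_2}}+\frac{4C_1\sqrt{G_t}}\Lambda+o(1)\le\log\frac{G_t}{G_{t_2}}+1 .$$
Hence $S_{t+1}\le3G_t/\vartheta$, which closes the induction.

**Step III: The gain grows exponentially.** By Lemma C.3, (B.9) and Step II, for $t_2<t\le N$,
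$$G_t-G_{t-1}\ge\frac{\alpha\nu G_t^2}{2S_t}\ge\frac{\alpha\nu\vartheta}8G_t.$$
Step II also gives $G_{t_1}\ge\vartheta n^{-\delta}/4$. Therefore
$$G_N\ge\frac\vartheta4n^{-\delta}e^{\alpha\nu\vartheta\varepsilon t_*/24}=\frac\vartheta4n^{-\delta+\varepsilon\delta_0/384}\to\infty,$$
a contradiction. ∎

### B.6 Proofs of the Theorems

*Proof of Theorem 3.6.* Here $t_0=T$. Propositions B.3 and B.4 show that $\log(\xi_T/z_T)/\log n\to0$ in probability. Since $z_T\ge n^{-1/2}$, Lemma D.5(a) allows us to replace $\xi_T$ by $\|g_T-f\|$. Finally, $z_T^2=n^{-1+\sqrt{M_*/M}}$. ∎

*Proof of Theorem 3.7.* Whp $G_T\ge G_N>c_1\Lambda^2$. Lemma D.5(b) and the law of large numbers for $\widehat{\mathcal E}(f)$ give $\mathcal E(g_T)\le\mathcal E(f)-c_1\Lambda^2+o(1)$. Now use $\|g-g_\rho\|^2=2\mathcal E(g)-2\mathcal E(g_\rho)$. ∎

*Proof of Theorem 3.8.* Here $N=T$, so the first claim is (A.2). It implies that the tangent kernel changes by $O(\eta)$ uniformly. The initial kernel converges by the uniform law of large numbers. The last claim follows from (B.1) and Proposition B.5. ∎

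## C Proof: No neuron runs away

**Lemma C.1.** For $t<T$, the Hessian of the empirical risk is at most $1/\alpha$ on the segment $[\theta_t,\theta_{t+1}]$. Consequently
$$\widehat{\mathcal E}(g_t)-\widehat{\mathcal E}(g_{t+1})\ge\tfrac\alpha2|\nabla_t|^2,\qquad\alpha\sum_{j\le t}|\nabla_j|^2\le C_Y^2,\qquad|\Delta_{t+1}|^2\le\alpha C_Y^2(t+1).$$

*Proof.* We use induction on $t$. For all $\omega$ we have $|\nabla\phi(\omega,x)-\nabla\phi(\omega_b,x)|\le C|\omega-\omega_b|$. Since $T/M\to0$, it follows that $\|\widehat Z_\theta\|\le\kappa+o(1)$ whenever $|\Delta|\le C\sqrt T$. By the induction hypothesis, the next step has bounded length, and the residual is bounded in $\|\cdot\|_n$ along it.

On this segment, the Hessian is $\widehat Z_\theta^*\widehat Z_\theta$ plus a block diagonal matrix of norm at most
$$C\nu\big(1+\max_m|\Delta^m|\big)=o(1).\tag{C.1}$$
As $\alpha\kappa^2<1$, the Hessian bound follows. Taylor's formula, summation and Cauchy–Schwarz give the three consequences. ∎

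**Lemma C.2.** On $\Omega$, we have $\max_m|\Delta_t^m|\le\eta$ for all $t\le N$.

*Proof.* Put $V_t(\omega)=\frac1n\sum_i(y_i-g_t(x_i))\nabla\phi(\omega,x_i)$. For a small fixed $\varrho\in(0,1)$, these maps are holomorphic and bounded by $C$ on the complex $3\varrho$-neighbourhood of $\{\omega_b:b\in\mathbb S\}$.

Fix a sign $s$. For every $b\in\mathbb S$, define
$$u_0(b)=0,\qquad u_{t+1}(b)=u_t(b)+\alpha\nu sV_t(\omega_b+u_t(b)).$$
Then $\Delta^m_t=u_t(b_m)$ whenever $s_m=s$.

Parametrize great circles as $b(z)=b\cos z+b'\sin z$. Say that time $t$ *has width* $\lambda$ if, for every great circle, $u_t(b(z))$ extends holomorphically to $|\operatorname{Im}z|\le\lambda$ and is bounded there by $\varrho$. Time $0$ has width $\lambda_0$, which we choose so small that $\omega_{b(z)}$ is within $\varrho$ of $\omega_{b(\operatorname{Re}z)}$ on this strip. Let $m_t=\max_{\mathbb S}|u_t|$.

**Step I: If $t\le N$ has a fixed width $\lambda_1>0$, then $m_t\le\eta$.** We may assume $m_t\ge1/n$. By the three lines theorem,
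$$|u_t(b(z))|\le m_t(\varrho/m_t)^{1/\log n}\le3m_t\qquad\text{for }|\operatorname{Im}z|\le\lambda_1/\log n.$$
By Cauchy's estimate, $u_t$ is Lipschitz on $\mathbb S$ with constant $3m_t\log n/\lambda_1$. Hence $|u_t|\ge m_t/2$ on a cap of radius $(\log n)^{-2}$. By (G1) and Lemma C.1,
$$M(\log n)^{-2d}m_t^2\le CN.$$
Since $N/M\le C(\log n)^2/N$, this gives $m_t\le\eta$.

**Step II: The width decreases slowly.** Suppose that $t$ has width $\lambda\le\lambda_0$ and that $m_t\le\eta$. As $\eta\le\varrho n^{-1/10}$, the three lines theorem gives $|u_t|\le\varrho/2$ on the strip of width $\lambda'=\lambda(1-10/\log n)$. Each iteration adds at most $C\nu$ to this bound, as long as the bound is at most $\varrho$. So the next $\lfloor c/\nu\rfloor$ times have width $\lambda'$.

At most $C'\log n$ such blocks cover $[0,N]$, where $C'$ does not depend on $\lambda_1$. Alternating the two steps, the width never falls below $\lambda_1:=\lambda_0e^{-20C'}$. This proves the lemma. ∎

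**Lemma C.3.** On $\Omega$, for $1\le t\le N$,
$$\widehat{\mathcal E}(g_{t-1})-\widehat{\mathcal E}(g_t)\ge(1-C\nu)\,\alpha|\nabla_t|^2.$$

*Proof.* By (C.1) and Lemma C.2, the Hessian on $[\theta_{t-1},\theta_t]$ lies between $-C\nu$ and $1/\alpha$. Thus $\nabla_t=B\nabla_{t-1}$ for a symmetric $B$ with $0\le B\le1+C\nu$. It follows that $|\nabla_t|^2\le(1+C\nu)\langle\nabla_t,\nabla_{t-1}\rangle$.

Taylor's formula at $\theta_t$ bounds the decrease of the risk from below by $\alpha\langle\nabla_t,\nabla_{t-1}\rangle-C\nu|\nabla_{t-1}|^2$. By Lemma C.1, the last term is at most $C\nu$ times that decrease. Rearranging gives the claim. ∎

## D Technical Inequalities

### D.1 Spherical Harmonics

We use the following classical facts; see [AH12, Tre13]. Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$. Let $\varpi$ be the law of one coordinate under $\mu$, and let $P_k$ be its orthogonal polynomials, normalized by $P_k(1)=1$.

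- For $Y_k\in\mathcal Y_k$ and $b\in\mathbb S$, we have $\int F(b\cdot x)Y_k(x)\,d\mu(x)=Y_k(b)\int FP_k\,d\varpi$ (Funk–Hecke).
- We have $\int P_k^2\,d\varpi=1/\dim\mathcal Y_k$. Also $\int t^jP_k\,d\varpi>0$ if $j-k$ is even and nonnegative.
- The squares of an orthonormal basis of $\mathcal Y_k$ sum to $\dim\mathcal Y_k$. Hence polynomials of degree $k\ge1$ satisfy $\|p\|_{L^\infty(\mathbb S)}\le Ck^{(d-1)/2}\|p\|_{L^2(\mu)}$.
- Since $|P_k|\le1$ on $[-1,1]$, we have $|P_k(iy)|\le e^{k\operatorname{arsinh}y}$ for $y>0$ (Bernstein's inequality).
- A function holomorphic for $|\operatorname{Im}z|<y$ is uniformly within $e^{-k\operatorname{arsinh}y+o(k)}$ of a polynomial of degree $k$ on $[-1,1]$ (Bernstein's theorem).

Put $\chi(u)=\operatorname{arsinh}(p_0/u)$ and $\chi=\chi(1)$. The last fact implies:

**(P)** The maps $\Phi(b,x)$ and $H(b)$ are uniformly within $e^{-\chi k+o(k)}$ of polynomials of degree at most $k$ in each of $b$ and $x$.

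Call a field *admissible* if it has the form $(0,v_1(b)\,b,v_2(b))$ with $v_1$ odd, $v_2$ even, and $v_2=0$ in case $\gamma=0$. Its degree is the larger of the degrees of $v_1$ and $v_2$. Admissible fields are even.

Since all $\omega_b$ are critical points, $H(b)$ annihilates the directions tangent to the sphere. Its range therefore lies in the span of $(0,b,0)$ and $(0,0,\gamma)$. Moreover, $H(-b)=-H(b)$.

**Lemma D.1.** Every admissible field $v$ of degree at most $k$ equals $Z^*e$ for some $e$ with $\|e\|\le e^{\chi k+o(k)}\|v\|$.

*Proof.* Dividing $e$ by the density reduces the claim to uniform $\rho_X$. For odd $k$, let
$$h_k(u)=\int\sigma(ut)P_k(t)\,d\varpi(t).$$

**Step I: $|h_k(u)|=e^{-\chi(u)k+o(k)}$ for fixed $u\in(0,1]$.** The upper bound is Bernstein's theorem. For the lower bound, orthogonality gives
$$P_k(z)\int\frac{P_k(t)}{z-t}\,d\varpi=\int\frac{P_k(t)^2}{z-t}\,d\varpi .$$
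At $z=iy$ we have $P_k(iy)=i^k|P_k(iy)|$, because the zeros are real and symmetric. Hence
$$\int\frac{tP_k(t)}{t^2+y^2}\,d\varpi=\frac{(-1)^{(k-1)/2}\,y}{|P_k(iy)|}\int\frac{P_k(t)^2}{t^2+y^2}\,d\varpi .$$
By Assumption 3.1, $uh_k(u)$ is the $\mathfrak m$-integral of this expression at $y=p/u$. Its sign does not depend on $p$. Restrict the integral to $[p_0,p_0+\varepsilon]$, apply Bernstein's inequality and let $\varepsilon\to0$.

**Step II: Separating $h_k$ from $uh_k'$.** In the $L^2$ space of the law of $|X|$, let
$$\delta_k=\min_{\lambda\in\mathbb R}\|uh_k'-\lambda h_k\|.$$
All odd Taylor coefficients of $\sigma$ are nonzero. So the analytic function $h_k$ has infinitely many nonzero Taylor coefficients, and $h_k$, $uh_k'$, $u^2h_k''$ are linearly independent. In particular $\delta_k>0$.

We claim that $\delta_k\ge e^{-\chi k-o(k)}$. Otherwise $\delta_k\le e^{-(\chi+2\varepsilon)k}$ along a subsequence, for some $\varepsilon>0$. Choose $s_0<0$ with $\chi(e^{s_0})<\chi+\varepsilon$, and put $\tilde h(s)=h_k(e^s)$. For the minimizing $\lambda$, we have $\|\tilde h'-\lambda\tilde h\|_{L^1[s_0,0]}\le C\delta_k$.

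- If $\lambda\le0$, integrating forwards gives $|\tilde h(0)|\le|\tilde h(s_0)|+C\delta_k$. For large $k$ this contradicts Step I.
- If $\lambda>0$, integrating backwards gives $\tilde h(s)=e^{\lambda s}\tilde h(0)+O(\delta_k)$. By Step I, the error is negligible at $s_0$ and at $s_0/2$. Thus $\tilde h(s_0/2)^2\sim\tilde h(s_0)\tilde h(0)$. By Step I again, this contradicts the strict convexity of $s\mapsto\chi(e^s)$.

**Step III: The component $v_1$.** For odd $k$, choose a function $F$ of the radius with
$$\langle F,h_k\rangle=0,\qquad\langle F,uh_k'\rangle=1/\tau,\qquad\|F\|=1/(\tau\delta_k).$$
Let $e(x)=F(|x|)Y_k(x/|x|)$. The Funk–Hecke formula gives
$$\int e(x)\,\sigma(\lambda b\cdot x)\,d\rho_X(x)=Y_k(b)\,\langle F,h_k(\lambda\,\cdot)\rangle.\tag{D.1}$$
This function of $\lambda b$ vanishes on $\mathbb S$ and has radial derivative $Y_k/\tau$ there. As $e$ is odd and $\sigma'$ is even, we get $Z^*e=(0,Y_k(b)b,0)$. Summing over degrees proves the lemma for $v_2=0$, with an odd function $e$.

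**Step IV: The component $v_2$.** Let $\gamma>0$. By Step III there are odd $e_j$ with $Z^*e_j=(0,v_2(b)b^{(j)}b,0)$. The even function $e=\gamma^{-1}\sum_jx^{(j)}e_j$ then satisfies
$$Z^*e=\Big(\sigma(0)\int e\,d\rho_X,\ 0,\ v_2\Big).$$
The spherical mean of $\sigma'(b\cdot x)$ is a nonconstant function of $|x|$. So there is a fixed radial $e_0$ with $\int e_0\,d\rho_X=1$ and $Z^*e_0=(\sigma(0),0,0)$. Subtracting $e_0\int e\,d\rho_X$ from $e$ finishes the proof. ∎

**Lemma D.2.** There is a bounded field $q$ with $f=Zq$ and the following property. For $v\in\{q,H^2q\}$, $\varepsilon>0$ and $t\ge1$, there is $e$ with
$$\|e\|+\sqrt t\,\|v-Z^*e\|\le C_\varepsilon t^{1-r+\varepsilon}.$$

*Proof.* Let $e_t=\mathcal L_\infty^{r-1}\mathbf 1(\mathcal L_\infty\ge1/t)h$. By spectral calculus, $Z^*e_t$ converges to a field $q$ with $Zq=f$, and
$$\|e_t\|\le t^{1-r}\|h\|,\qquad\|q-Z^*e_t\|\le t^{1/2-r}\|h\|.$$
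This settles $v=q$.

Take $t=e^{2\chi k}$ and use (P). Then $q$ is within $e^{-(2r-1)\chi k+o(k)}$ of a polynomial field of degree $k$ in $L^2$. Telescoping and the sup norm bound for polynomials give the same rate uniformly. In particular, $q$ is bounded. Multiplying the telescoping series of $H$, $H$ and $q$ gives this rate for $H^2q$ as well, since $2r-1<1$.

The last $d+1$ components of $q$ are even, so $H^2q$ is admissible. Expand its two coordinates $v_1,v_2$ in spherical harmonics. The part of degree $j$ is admissible and has norm at most $e^{-(2r-1)\chi j+o(j)}$. Apply Lemma D.1 to each part with $j\le\log t/(2\chi)$ and sum. ∎

**Lemma D.3.** For each $\varepsilon_2>0$ and all large $t$, there is a field $\varphi=Z^*e$ with
$$\|\varphi\|=1,\quad\|\varphi\|_\infty\le(\log t)^C,\quad\|H\varphi\|^2\ge\Lambda^2-\varepsilon_2,\quad\|Z\varphi\|\le t^{-1/2},\quad\|e\|\le t^{1/2+\varepsilon_2}.$$

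*Proof.* Let $\|H(b_*)\|=\Lambda$. A top eigenvector of $H(b_*)^2$ lies in the range of $H(b_*)$. It therefore extends to an admissible field supported on small caps around $\pm b_*$. Truncating its harmonic expansion gives a fixed admissible polynomial field $\varphi_0$ with
$$\int\big(|H\varphi_0|^2-(\Lambda^2-\varepsilon_2)|\varphi_0|^2\big)\,d\mu>0 .$$

Choose an even $k=(1+\varepsilon_2)\log t/(2\chi)+O(1)$. Averaging over an orthonormal basis of $\mathcal Y_k$ shows that the inequality persists for $Y_k\varphi_0$, for some basis element $Y_k$. Let $\varphi$ be this product, normalized. It is admissible of degree $k+O(1)$, which gives the sup norm bound. Lemma D.1 gives the bound on $e$.

Finally, $\varphi$ is orthogonal to all polynomial fields of degree below $k-O(1)$. By (P), $\|Z\varphi\|\le e^{-\chi k+o(k)}\le t^{-1/2}$. ∎

*Proof of Proposition 3.5.* The closure of $\mathcal H_\infty$ is the same subspace for all densities allowed by Assumption 3.2. We compute it for uniform $\rho_X$, where $\mathcal L_\infty$ preserves each harmonic degree. By (D.1), its radial profiles in odd degree $k$ are exactly the span of $h_k$ and $uh_k'$. Hence it has infinite codimension.

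The function $g_\circ(x)=(x^{(1)})^2\sigma''(x^{(1)})$ has a profile proportional to $u^2h_1''$ in degree one. It thus lies outside the closure, and $g_\circ^\perp\ne0$. At the first unit vector, one entry of $H$ equals $\tau\langle g_\rho,g_\circ^\perp\rangle$. So the seminorm $\Lambda$ is nonzero, and its continuity is clear from the definition.

The real analytic map $\lambda\mapsto\langle\sigma(\lambda x^{(1)}),g_\circ^\perp\rangle$ has second derivative $\|g_\circ^\perp\|^2>0$ at $\lambda=1$. It therefore has finitely many zeros in $[0,1]$.

It remains to check the source condition. By Steps I and II of Lemma D.1, Fatou's lemma and Bernstein's theorem, the three quantities $\|h_k\|$, $\|uh_k'\|$ and $\delta_k$ all equal $e^{-\chi k+o(k)}$. Dividing the determinant by the trace, the Gram matrix of $h_k,uh_k'$ has smallest eigenvalue at least $e^{-2\chi k-o(k)}$. By (D.1), the same lower bound holds for the nonzero eigenvalues of $\mathcal L_\infty$ in odd degree $k$.

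Up to a constant, $\sigma(\lambda x^{(1)})$ is odd, and its part of degree $k$ has norm at most $e^{-\chi(\lambda)k+o(k)}$. In degree zero, $\mathcal L_\infty$ has finite rank. Hence the source condition holds for every $r<\chi(\lambda)/(2\chi)$, and this bound exceeds $1/2$. ∎

### D.2 Concentration Inequalities

**Lemma D.4.** For each $\varepsilon'>0$, the event $\Omega$ holds whp.

*Proof.* Caps form a VC class, so their empirical measures converge uniformly at rate $M^{-1/2}$. This gives (G1).

The $\zeta_i$ are bounded, with $\mathbb E[\zeta\,\Phi(b,X)]=0$ and $\mathbb E[\zeta\,\nabla^2\phi(\omega_b,X)]=H(b)$. Hoeffding's inequality on a $1/n$-net of $\mathbb S$ gives (G2).

For (G3), condition on $\theta_0$. Let $\Sigma=\mathbb E[\widehat Z^*\widehat Z]$ and $\psi(x)=(\Sigma+1/N)^{-1/2}\nabla g_{\theta_0}(x)$. By (P), all vectors $\nabla g_{\theta_0}(x)$ lie within $1/n$ of a subspace of dimension $\lessapprox1$. Hence $\mathbb E|\psi|^2\lessapprox1$, while $|\psi|^2\le\kappa^2N$. It follows that
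$$\mathbb E\Big\|\frac1n\sum_i\psi(x_i)\psi(x_i)^\top-\mathbb E\psi\psi^\top\Big\|_F^2\lessapprox\frac Nn,\qquad\mathbb E\Big|\frac1n\sum_i\zeta_i\psi(x_i)\Big|^2\lessapprox\frac1n .$$
In particular, $\widehat Z^*\widehat Z+1/N\ge\frac12(\Sigma+1/N)$ whp. For $w=(\widehat Z^*\widehat Z+1/N)^{-1}\widehat Z^*\zeta$, we thus have whp
$$\|\widehat Zw\|_n^2+|w|^2/N=\langle w,\widehat Z^*\zeta\rangle\lessapprox1/n.$$
The decomposition $\widehat Z^*\zeta=\widehat Z^*\widehat Zw+w/N$ gives the first part of (G3). The second part follows from $\mathbb E\|\widehat Zq^M-f\|_n^2\le C/M$.

For (G4), take $v$ and $e$ from Lemma D.2. For $t\le2N$,
$$\mathbb E\,\mathcal K_t(v^M)\le\|e\|+\sqrt t\,\Big(\|v-Z^*e\|+\frac{\kappa\|e\|}{\sqrt n}\Big)\le Ct^{1-r+\varepsilon'/2}.$$
Apply Markov's inequality at the $O(\log n)$ dyadic values of $t$, and use that $\mathcal K_t$ is nondecreasing in $t$. ∎

**Lemma D.5.** The following statements hold whp.

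(a) If $N=T$, then $\frac12\xi_T-C/n\le\|g_T-f\|\le2\xi_T+C/n$.

(b) $\mathcal E(g_T)\le\widehat{\mathcal E}(g_T)+o(1)$.

*Proof.* Since $g_{\theta_0}=0$,
$$g_\theta=\nu\sum_ms_m\int_0^1\nabla\phi(\omega_{b_m}+u\Delta^m,\cdot)\cdot\Delta^m\,du,\qquad\nu\sum_m|\Delta^m|\le|\Delta|.\tag{D.2}$$

(a) By (A.2), (D.2), $f=Zq$ and Bernstein's theorem, $g_T-f$ is uniformly within $1/n$ of a polynomial of degree $k=O(\log n)$. Markov's polynomial inequality $\|\nabla p\|_\infty\le k^2\|p\|_\infty$ on $\mathbb B$ implies $\|p\|_\infty\le Ck^d\|p\|$ for all polynomials of this degree. The empirical Gram matrix of an orthonormal basis therefore has mean squared Frobenius error $\lessapprox1/n$. So whp $\frac12\|p\|_n\le\|p\|\le2\|p\|_n$ for all such $p$.

(b) Condition on $\theta_0$ and consider the class $\{g_\theta:|\Delta|\le C\sqrt T\}$. By (D.2), its members are mixtures of the functions
$$\sigma(b\cdot x+\gamma c)\quad\text{and}\quad\sigma'(b\cdot x+\gamma c)\,\tilde x^{(j)},\qquad|b|,|c|\le n,$$
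with total weight at most $C(|\Delta|+\nu|\Delta|^2)\le C\sqrt T$. These functions are bounded and Lipschitz in $d+1$ parameters. By a net argument and Massart's lemma, the class has worst-case Rademacher complexity $\mathfrak R\le C\sqrt{T\log n/n}$. The loss on the class is bounded by $B=CT$.

We apply [SST10, Theorem 1]. For a nonnegative $1$-smooth loss bounded by $B$, it gives the following with probability at least $1-1/n$, uniformly over the class:
$$\mathcal E(g)\le\widehat{\mathcal E}(g)+C\Big(\sqrt{\widehat{\mathcal E}(g)\,\varsigma}+\varsigma\Big),\qquad\varsigma=\mathfrak R^2\log^3n+\frac{B\log n}n .$$
Here $\varsigma\to0$ because $\beta<1$, and $\widehat{\mathcal E}(g_T)\le C_Y^2/2$ by Lemma C.1. ∎
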